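# Sharp Step Sizes for Hybrid Steepest-Descent Methods with Boundedly Lipschitzian and Strongly Monotone Operators

Claude

*Autonomous unpublished manuscript*

Let $F$ be a boundedly Lipschitzian and $\eta$-strongly monotone operator on a real Hilbert space, and start the hybrid steepest-descent method at a feasible point $x_0$ with $\|Fx_0\|\le b$. He and Liang proved convergence for step parameters $\mu<\eta/L(2b/\eta)^2$, where $L(r)$ is a Lipschitz constant on the ball of radius $r$ about $x_0$. We determine how far this bound can be raised. If only $L(2b/\eta)$ is known, we find the exact bound. If the whole function $L$ is known, the square can be replaced, up to an absolute factor, by $\sup_{r\le 2b/\eta}L(r)\min\{L(r),b/r\}$. A three-dimensional example shows that this order is optimal for large $b$ whenever $L\ge4\eta$ is unbounded and doubling. For $\eta=1$, $L(r)=4+r^p$ and steps $\mu(n+2)^{-a}$, with $p>0$ and $0<a\le1$, the critical $\mu$ has exact order $b^{-\gamma}$ as $b\to\infty$, where $\gamma=\max\{p/(p+1),\,(1-a)p,\,2(1-a)p/(p+1)\}$.

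## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $F:H\to H$ an operator. The variational inequality $\mathrm{VI}(C,F)$ asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Yamada [1] introduced the hybrid steepest-descent method for the case in which $C$ is the fixed point set of a nonexpansive mapping and $F$ is $L$-Lipschitzian and $\eta$-strongly monotone. His step parameter ranges over $(0,2\eta/L^2)$. He and Xu [2] allowed $F$ to be Lipschitzian on bounded sets only. He and Liang [3] then treated a $\kappa$-strict pseudo-contraction $T$ by the algorithm

$$x_0\in\mathrm{Fix}(T),\qquad x_{n+1}=(I-\mu\lambda_nF)T_{\alpha_n}x_n,\qquad T_\alpha=\alpha I+(1-\alpha)T,\tag{1.2}$$

and also gave parallel and cyclic versions. They require $\mu<\eta/\widehat L^2$, where $\widehat L$ is the Lipschitz constant of $F$ on the ball of radius $2\|Fx_0\|/\eta$ about $x_0$.

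Later work avoids this restriction by changing the algorithm. Yang and He [4] and He, Liu and Gibali [5] use self-adaptive steps, and [6, 7] give adaptive methods for locally Lipschitzian monotone operators. To our knowledge, the restriction has not been sharpened for (1.2) itself, and no matching counterexample is known. Two related facts are familiar. Planar linear maps attain the usual contraction estimate for $I-tF$ (see, e.g., [8]), and gradient steps that are too large can blow up under superlinear growth [9].

The purpose of this paper is to find the true size of the permissible steps in (1.2). Theorem 3.2 shows that, in terms of $\eta$ and $\widehat L$ alone, the exact bound is $4\eta/(4\widehat L^2-\eta^2)$. Thus Yamada's range cannot be recovered.

Much more is possible when the growth of the Lipschitz constant is known. The square in $\eta/\widehat L^2$ is caused by rotation, and a monotone operator that is small near $x_0$ cannot rotate rapidly about $x_0$ farther out without also pulling inward. Theorem 3.3 turns this into a step-size condition. Theorem 3.5 gives a divergent example which matches its order for unbounded doubling growth and large initial residual. Theorem 4.1 gives the exact order for polynomial growth and power steps. For instance, for Lipschitz constants $4+r^2$, $\eta=1$, $\|Fx_0\|\le b$ and $\lambda_n=1/(n+2)$, the bound in [3] has order $b^{-4}$, whereas the critical value has order $b^{-2/3}$. Section 5 treats the parallel and cyclic algorithms.

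The definitions we need are as follows.

(1) $F$ is *boundedly Lipschitzian* if it is Lipschitzian on each bounded set. It is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

(2) $T:H\to H$ is a *$\kappa$-strict pseudo-contraction*, where $0\le\kappa<1$, if for all $x,y$
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2.$$

(3) The sequences in (1.2) are *admissible* if they meet the conditions of [3], namely
$$0<\lambda_n<1,\qquad\lambda_n\to0,\qquad\sum\lambda_n=\infty,\tag{1.3}$$
$\alpha_n\ge\kappa$, $\sup\alpha_n<1$, and $d_n=|\lambda_n-\lambda_{n-1}|+|\alpha_n-\alpha_{n-1}|$ satisfies $\sum d_n<\infty$ or $d_n/\lambda_n\to0$.

(4) A *profile* is a nondecreasing function $L:(0,\infty)\to[\eta,\infty)$. It is *doubling* if $L(2r)\le\Delta L(r)$ for some $\Delta$ and all $r$.

We use this notation:

(i) $t_n=\mu\lambda_n$, $u_+=\max\{u,0\}$, and $S(x,r)$ is the closed ball with center $x$ and radius $r$;

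(ii) for $b>0$, $\mathcal F(\eta,L,b)$ is the class of pairs $(F,x_0)$ such that $F:H\to H$ is $\eta$-strongly monotone, $\|Fx_0\|\le b$, and $F$ is $L(r)$-Lipschitzian on $S(x_0,r)$ for every $r>0$;

(iii) the quantity that replaces $\widehat L^2$ is
$$\Lambda_b(R)=\sup_{0<r\le R}L(r)\min\Big\{L(r),\frac br\Big\}.\tag{1.4}$$

## 2. Preliminaries

The first three lemmas are known.

**Lemma 2.1** (see [10]). *Let $u_n\ge0$ and $u_{n+1}\le(1-\theta_n)u_n+\theta_ne_n$, where $\theta_n\in(0,1)$, $\theta_n\to0$ and $\sum\theta_n=\infty$. If $\limsup e_n\le0$ or $\sum|\theta_ne_n|<\infty$, then $u_n\to0$.*

**Lemma 2.2** (see [3, 11, 12]). *A mapping $T$ is a $\kappa$-strict pseudo-contraction if and only if $T_\kappa$ is nonexpansive. In that case $T_\alpha$ is nonexpansive for $\kappa\le\alpha<1$, and $\mathrm{Fix}(T_\alpha)=\mathrm{Fix}(T)$ is closed and convex. Moreover, if $x_n-Tx_n\to0$, then every weak subsequential limit of $\{x_n\}$ lies in $\mathrm{Fix}(T)$.*

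**Lemma 2.3** (see [2]). *If $F$ is boundedly Lipschitzian and strongly monotone, then (1.1) has a unique solution $x^*$.*

The next lemma isolates an argument from [3].

**Lemma 2.4.** *Let $F$ be boundedly Lipschitzian and $\eta$-strongly monotone, let the sequences in (1.2) be admissible, and let $\mu>0$ be arbitrary. If $\{x_n\}$ is bounded, then it converges strongly to the solution $x^*$ of $\mathrm{VI}(\mathrm{Fix}(T),F)$.*

*Proof.* Take a ball centered at $x^*$ that contains all $x_n$. Each $T_{\alpha_n}$ maps it into itself. For large $n$, the map $I-t_nF$ is $(1-\eta t_n/2)$-Lipschitzian on it. Hence
$$\|x_{n+1}-x_n\|\le(1-\eta t_n/2)\|x_n-x_{n-1}\|+O(d_n),$$
and $x_{n+1}-x_n\to0$ by Lemma 2.1. Since $x_{n+1}-T_{\alpha_n}x_n\to0$ and $\sup\alpha_n<1$, we get $x_n-Tx_n\to0$. By Lemma 2.2 and (1.1), $\limsup\langle-Fx^*,x_n-x^*\rangle\le0$. For large $n$,
$$\|x_{n+1}-x^*\|^2\le(1-\eta t_n/2)\|x_n-x^*\|^2+2t_n\langle-Fx^*,x_{n+1}-x^*\rangle,\tag{2.1}$$
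and Lemma 2.1 applies again. □

In the following estimate we test monotonicity at a small multiple of $Gy$. This device comes from the classical theory of local boundedness of monotone operators [13, 14].

**Lemma 2.5.** *Let $L$ be a profile. Let $G:H\to H$ be $\eta$-strongly monotone, with $G0=0$ and $\|Gx\|\le L(\|x\|)\|x\|$ for $x\ne0$. Suppose that $b,R,t>0$ satisfy $tb\le R$ and $16tR\Lambda_b(R)\le b$. Then, for $\|y\|\le R$,*
$$\|y-tGy\|\le\max\Big\{1-\frac{t\eta}2,\ 1-t\eta+\frac{tb}{2R}\Big\}\|y\|.\tag{2.2}$$

*Proof.* Taking $r=R$ in (1.4) gives either $(tL(R))^2\le tb/(16R)$ or $tL(R)\le1/16$. In both cases $tL(R)\le1/4$. Assume $s=\|y\|>0$, and put $K=\|Gy\|/s$ and $r=2tKs$. Then $0<r\le s$.

Suppose first that $L(r)\le K/4$. Monotonicity at $y$ and $w=rGy/\|Gy\|$ gives
$$\langle Gy,y\rangle\ge\langle Gy,w\rangle+\langle Gw,y-w\rangle\ge rKs-2srL(r)\ge\tfrac12rKs=t\|Gy\|^2.$$
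Therefore $\|y-tGy\|^2\le s^2-t\langle Gy,y\rangle\le(1-t\eta)s^2$.

Suppose next that $L(r)>K/4$. Then $L(r)b/r>b/(8ts)>\Lambda_b(R)$, so (1.4) forces $L(r)^2\le\Lambda_b(R)$. Hence $K^2\le16\Lambda_b(R)\le b/(tR)$, and
$$\|y-tGy\|^2\le(1-2t\eta+tb/R)s^2.$$
In both cases (2.2) follows from $\sqrt{1+u}\le1+u/2$. □

Our main examples use a monotone operator which vanishes on a narrow cone and is almost a rotation field away from that cone. We identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$.

**Lemma 2.6.** *There is an absolute constant $M\ge1$ with the following properties.*

(a) *For each $\delta\in(0,1/3]$ there is a monotone $M$-Lipschitzian operator $G$ on $\mathbb R\times\mathbb C$ that vanishes on the cone $\{(v,z):|z|\le\delta v\}$ and satisfies*
$$G(v,z)=\big(12\delta(v-2|z|)+20\delta^2v_+,\ (12\delta+i)z\big)\quad\text{for }v\le|z|.\tag{2.3}$$
*At every point, its second component has nonnegative inner product with $z$.*

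(b) *There is a monotone $M$-Lipschitzian operator $\Phi$ on $\mathbb C$ that vanishes for $|z|\le1$ and satisfies $|\Phi(z)-iz|\le14$ everywhere.*

*Proof.* For $y,s\ge0$ define
$$\begin{aligned}
f&=(s-y)_++(s-2y)_+-2(s-3y)_+,\\
\varphi&=-(s-y)_+-2(s-2y)_+,\\
h&=\min\{s,3(s-2y)_+\}.
\end{aligned}$$
With $s=|z|$ and $y=\delta v_+$, let $G=G_1+12\delta G_2$, where
$$G_1=\Big(4\delta\varphi,\ (4f+ih)\frac zs\Big),\qquad G_2=\Big(-(s-v)_+,\ (s-v_+)_+\frac zs\Big).$$
The second components are taken to be zero at $z=0$.

Each of these maps has the form $(P,(A+iB)z/s)$. Here $P,A,B$ are Lipschitzian in $(v,s)$ with absolute constants, and $A,B$ vanish at $s=0$. So the maps are Lipschitzian with an absolute constant. To prove monotonicity, it suffices to show that the derivative has a nonnegative quadratic form almost everywhere. On the increment $(\xi_0,(\xi_1+i\xi_2)z/s)$ this form equals
$$\xi_0\,dP+\xi_1\,dA+\xi_2\Big(dB-\frac Bs\xi_1\Big)+\frac As\xi_2^2,\tag{2.4}$$
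where $dv=\xi_0$ and $ds=\xi_1$.

Let $v>0$. There $G_2$ is the gradient of the convex function $\frac12(s-v)_+^2$. For $G_1$, put $\xi=\delta\xi_0$, $X=\xi_1-\xi$ and $Y=\xi_1-2\xi$. Formula (2.4) gives the following values.

| Range | $f$ | $\varphi$ | $h$ | Quadratic form of $G_1$ |
|---|---|---|---|---|
| $s<y$ | $0$ | $0$ | $0$ | $0$ |
| $y<s<2y$ | $s-y$ | $y-s$ | $0$ | $4X^2+4(f/s)\xi_2^2$ |
| $2y<s<3y$ | $2s-3y$ | $5y-3s$ | $3s-6y$ | $4X^2+4Y^2+4(f/s)\xi_2^2+\xi_2Z$ |
| $s>3y$ | $3y$ | $5y-3s$ | $s$ | $20\xi^2+4(f/s)\xi_2^2$ |

In the third row, $Z=(2\omega-6)X+(6-\omega)Y$ with $\omega=6y/s\in[2,3]$. There $4f/s\ge2$ and $Z^2\le20(X^2+Y^2)$. Since $|\xi_2Z|\le2\xi_2^2+Z^2/8$, this form is nonnegative, as are the others.

For $v<0$ we have $G=(12\delta(v-2s),(12\delta+i)z)$, and the form is $12\delta((\xi_0-\xi_1)^2+\xi_2^2)$. Thus $G$ is monotone.

Both $G_1$ and $G_2$ vanish on the cone. If $v\le s$, then $s\ge3y$, and substitution gives (2.3). The last assertion of (a) follows from $f\ge0$.

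For (b), take $\Phi(z)=(4f+ih)z/s$ with $y=1$. The table with $\xi=0$ proves monotonicity. The bound follows from $0\le f\le3$ and $|h-s|\le2$. □

## 3. Sharp Step Sizes for the Hybrid Iterative Algorithm

We begin with the result to be sharpened.

**Theorem 3.1** (see [3]). *Let $T$ be a $\kappa$-strict pseudo-contraction, $x_0\in\mathrm{Fix}(T)$, and $F$ a boundedly Lipschitzian and $\eta$-strongly monotone operator with Lipschitz constant $\widehat L$ on $S(x_0,2\|Fx_0\|/\eta)$. If the sequences are admissible and $0<\mu<\eta/\widehat L^2$, then (1.2) converges strongly to $x^*$.*

We first find the best bound that uses one Lipschitz constant on one ball. The ball of Theorem 3.1 corresponds to $\rho=2$.

**Theorem 3.2.** *Let $\rho>1$, $b>0$ and $\widehat L\ge\eta>0$, and put*
$$R=\frac{\rho b}\eta,\qquad\mu_\rho=\frac{2\rho(\rho-1)\eta}{\rho^2\widehat L^2-\eta^2}.$$
*Consider (1.2) with admissible sequences, for boundedly Lipschitzian and $\eta$-strongly monotone operators $F$ that satisfy $\|Fx_0\|\le b$ and are $\widehat L$-Lipschitzian on $S(x_0,R)$.*

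(i) *If $0<\mu\le\mu_\rho$, then $x_n\to x^*$.*

(ii) *Let $\mu>\mu_\rho$ and $0\le\kappa\le\alpha<1$. Then there are such an $F$ on $\mathbb R^2$, a $\kappa$-strict pseudo-contraction $T$, and an admissible $\{\lambda_n\}$ for which $\|x_n\|\to\infty$ with $\alpha_n\equiv\alpha$. If $\alpha=\kappa$, then $\{\lambda_n\}$ can be taken nonincreasing.*

*Proof.* Put $q(t)=(1-2t\eta+t^2\widehat L^2)^{1/2}$. We have $\mu_\rho\eta<\rho$ and
$$q(t)^2-(1-t\eta/\rho)^2=t(\widehat L^2-\eta^2/\rho^2)(t-\mu_\rho).\tag{3.1}$$

(i) The map $I-tF$ is $q(t)$-Lipschitzian on $S(x_0,R)$. If $x_n$ lies in this ball, so does $T_{\alpha_n}x_n$, and (3.1) gives
$$\|x_{n+1}-x_0\|\le q(t_n)R+t_nb\le R.$$
Now apply Lemma 2.4.

(ii) Choose $t\in(\mu_\rho,\mu)$ with $t\eta<\rho$. Then $q=q(t)>1-t\eta/\rho>0$. On $\mathbb C$ let
$$x_0=0,\qquad F_0z=\zeta z-b,\qquad\zeta=\eta+i(\widehat L^2-\eta^2)^{1/2},$$
and write $1-t\zeta=qe^{-i\psi}$. The recursion $w_0=0$, $w_{j+1}=e^{i\psi}(w_j-tF_0w_j)$ gives $|w_j|=tb(1+q+\dots+q^{j-1})$. Hence $|w_J|>R$ for some $J$.

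For an integer $k\ge1$, let $T$ be the rotation through $\psi/((1-\alpha)k)$. It is nonexpansive, and $T_\alpha$ is multiplication by $\omega=1+i\psi/k+O(k^{-2})$. So $\omega^k\to e^{i\psi}$ as $k\to\infty$. For $n<Jk$ take $t_n=t$ if $k$ divides $n$, and $t_n=\varepsilon\in(0,t)$ otherwise. For $n\ge Jk$ take $t_n=t/(n+1)$. Then $\lambda_n=t_n/\mu$ is admissible.

The points $y_n=T_\alpha x_n$ satisfy $y_{n+1}=\omega(y_n-t_nFy_n)$. With $F=F_0$, letting $\varepsilon\to0$ and then $k\to\infty$ gives $y_{Jk}\to w_J$. Fix $k$ and $\varepsilon$ so that $\omega\ne0$ and $|y_{Jk}|>R$. Let $m$ be the first index with $|y_m|>R$.

Now put $Fz=F_0z+g(|z|)z/|z|$, where $g=0$ on $[0,R]$. This leaves $y_0,\dots,y_m$ unchanged. For $n=m,m+1,\dots$, choose $g(|y_n|)$ no smaller than the preceding values and so large that $|y_{n+1}|\ge2|y_n|$. Interpolate $g$ linearly between these nodes. The added term is boundedly Lipschitzian and is the gradient of a convex function. So $F$ has the required properties, and $|x_n|\ge|y_n|\to\infty$.

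If $\alpha=\kappa$, use instead $T=(e^{i\psi}I-\kappa I)/(1-\kappa)$ and $k=1$. □

For $\rho=2$, the possible gain over Theorem 3.1 is a factor of at most $4/3$. With the whole profile, the gain can be unbounded.

**Theorem 3.3.** *Let $(F,x_0)\in\mathcal F(\eta,L,b)$, let the sequences in (1.2) be admissible, and put $\sigma_n=\min\{t_0+\dots+t_n,1/\eta\}$. If*
$$t_n\sigma_n\Lambda_b(2b\sigma_n)\le\frac1{32}\quad(n\ge0),\tag{3.2}$$
*then $\|x_{n+1}-x_0\|\le2b\sigma_n$ for all $n$, and $x_n\to x^*$. In particular, this holds for all admissible sequences if*
$$0<\mu\le\frac{\eta}{32\,\Lambda_b(2b/\eta)}.\tag{3.3}$$

*Proof.* Translate so that $x_0=0$. Put $G=F-F0$, $R_n=2b\sigma_n$ and $R_{-1}=0$.

We have $t_nb\le R_n$. This is clear if $\sigma_n<1/\eta$. Otherwise, (3.2) and $\Lambda_b\ge\eta^2$ give $t_n\le1/(32\eta)$. Also $16t_nR_n\Lambda_b(R_n)\le b$ by (3.2). So Lemma 2.5 applies with $t=t_n$ and $R=R_n$.

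Suppose $\|x_n\|\le R_{n-1}$. Then $y=T_{\alpha_n}x_n$ satisfies $\|y\|\le R_{n-1}\le R_n$. If $\sigma_n<1/\eta$, then (2.2) gives
$$\|x_{n+1}\|\le\|y-t_nGy\|+t_nb\le R_{n-1}+\tfrac32t_nb\le R_n.$$
If $\sigma_n=1/\eta$, the maximum in (2.2) is $1-t_n\eta/2$, and
$$\|x_{n+1}\|\le(1-t_n\eta/2)\frac{2b}\eta+t_nb=R_n.$$
Induction and Lemma 2.4 finish the proof. □

We turn to the converse. From now on $c_0=10^{-4}$, and $M$ is the constant of Lemma 2.6. In the next example the iterates travel along the cone of that lemma, leave it at the tip, and spiral outward.

**Lemma 3.4.** *Let $L\ge4\eta$ be a profile and $b>0$. Let $\{t_n\}$ be positive and nonincreasing, with $\eta t_0\le1/2$ and $\eta\sum_{n<m}t_n\ge1$ for some $m$. Put $t=t_m$, and suppose that $\tau\in(0,1]$ satisfies*
$$\eta t\le c_0\tau^2,\qquad4M\tau\le tL(c_0\tau b/\eta).\tag{3.4}$$
*Put $\Pi_n=\prod_{j<n}(1-\eta t_j)$, $q=1+\tau^2/12$ and $\varepsilon=\tau tb/2000$. Suppose that, for some $k\ge m$ and $Q>1$, the number $W=\Pi_m\varepsilon q^{k-m}$ satisfies*
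$$t_k\ge t/2,\qquad W\ge2\varepsilon,\qquad\tau^2t_{k+1+j}L(Q^jW/4)\ge26(Q+1)\quad(j\ge0).\tag{3.5}$$
*Then there is $(F,x_0)\in\mathcal F(\eta,L,b)$ on $\mathbb R^3$ for which $x_{n+1}=x_n-t_nFx_n$ satisfies $\|x_n\|\to\infty$.*

*Proof.* Put $\delta=\tau/1000$, $K=\tau/t$ and $D=b/(2\eta)$, so that $\varepsilon=\delta\eta tD$. With $G$ from Lemma 2.6, let
$$\bar x=(-\Pi_mD,0),\qquad x_0=\bar x+(D,\varepsilon),\qquad F_1x=\eta(x-\bar x)+KGx.$$
We first run the iteration with $F_1$, writing $x_n=(v_n,z_n)$ and $s_n=|z_n|$. The proof has four steps.

(1) *The iterates stay in the cone before time $m$.* We claim that $x_n=\bar x+\Pi_n(D,\varepsilon)$ for $n\le m$. If this holds for some $n<m$, then
$$v_n=(\Pi_n-\Pi_m)D\ge\eta t\Pi_nD=s_n/\delta.$$
So $Gx_n=0$, and the claim holds for $n+1$. In particular, $v_m=0$ and $s_m=\Pi_m\varepsilon$.

(2) *For $m\le n\le k$ we have $v_n\le s_n$ and $s_{n+1}\ge qs_n$.* Put $\tau_n=Kt_n\in[\tau/2,\tau]$, and suppose $v_n\le s_n$. By (2.3),
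$$z_{n+1}=(1-\eta t_n-12\delta\tau_n-i\tau_n)z_n.$$
The squared modulus of the multiplier is at least
$$1-2\eta t-24\delta\tau+\tau^2/4\ge1+\tau^2/5\ge q^2.$$
Again by (2.3),
$$v_{n+1}\le(1-\eta t_n-12\delta\tau_n)v_n+24\delta\tau s_n\le(1+24\delta\tau)s_n\le qs_n\le s_{n+1}.$$
This proves the claim by induction. Consequently $s_k\ge W\ge2\varepsilon$, and $s_n\le s_k$ for all $n\le k$.

(3) *Definition of $F$.* Let $g(s)=0$ for $s\le s_k$, and $g(s)=\frac12\int_{s_k}^sL(u/2)\,du$ for $s>s_k$. Put
$$F(v,z)=F_1(v,z)+\big(0,\ g(|z|)z/|z|\big).$$
This operator is $\eta$-strongly monotone and generates the same points $x_0,\dots,x_{k+1}$.

Let $r_0=c_0\tau b/\eta=\delta D/5$. Since $\Pi_m\le1/e$, we have $v_0\ge D/2$. Every $(v,z)\in S(x_0,r_0)$ therefore satisfies $v\ge D/4$ and $|z|\le\varepsilon+r_0\le\delta D/4$. So $G$ vanishes on this ball, and $\|Fx_0\|=\eta\|(D,\varepsilon)\|\le b$.

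Consider the three terms of $F$ on $S(x_0,r)$. The first has Lipschitz constant $\eta\le L(r)/4$. The second vanishes if $r\le r_0$, and otherwise has Lipschitz constant at most $KM\le L(r)/4$ by (3.4). The third vanishes if $r\le\varepsilon$. Otherwise $|z|\le2r$ on the ball, and its Lipschitz constant is at most $L(r)/2$. Thus $(F,x_0)\in\mathcal F(\eta,L,b)$.

(4) *Divergence.* For $s\ge qs_k$, integration over $[s/q,s]$ gives
$$g(s)\ge\frac{\tau^2}{26}\,sL(s/4).$$
By the last assertion of Lemma 2.6(a), the component of $z_{n+1}$ in the direction of $z_n$ is at most $s_n-t_ng(s_n)$. Hence $s_{n+1}\ge t_ng(s_n)-s_n$. Starting from $s_{k+1}\ge qs_k$, condition (3.5) now gives $s_{k+1+j}\ge Q^jqs_k$ by induction. □

**Theorem 3.5.** *Put $c_1=32M^2/c_0^2$. Let $L\ge4\eta$ be an unbounded profile, and assume $\Lambda_b(c_0b/\eta)\ge c_1\eta^2$, which holds for all large $b$. If*
$$\mu\ge\frac{c_1\eta}{\Lambda_b(c_0b/\eta)},\tag{3.6}$$
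*then there are $(F,x_0)\in\mathcal F(\eta,L,b)$ on $\mathbb R^3$ and a nonincreasing sequence $\{\lambda_n\}$ satisfying (1.3) for which (1.2), with $T=I$, gives $\|x_n\|\to\infty$.*

*Proof.* Write $\Lambda=\Lambda_b(c_0b/\eta)$. For each fixed $r$ we have $\Lambda\ge L(r)^2$ when $b$ is large, so $\Lambda\to\infty$ as $b\to\infty$.

Put $t=c_0c_1\eta/\Lambda$. Then $t<\mu$ and $\eta t\le c_0$. Choose $r\le c_0b/\eta$ with $L(r)\min\{L(r),b/r\}\ge\Lambda/2$, and let
$$\tau=\max\Big\{\frac{\eta r}{c_0b},\ \sqrt{\frac{\eta t}{c_0}}\Big\}\le1.$$
The choice of $r$ gives
$$tL(r)\ge16M^2\frac{\eta r}{c_0b},\qquad(tL(r))^2\ge16M^2\frac{\eta t}{c_0}.$$
Thus $tL(r)\ge4M\tau$. Since $r\le c_0\tau b/\eta$, condition (3.4) holds.

Take $m=\lceil1/(\eta t)\rceil$, $Q=2$, and $t_n=t$ for $n\le k$. Choose $k\ge m$ so large that $W\ge2\varepsilon$ and $\tau^2tL(W/4)\ge78$. Continue with
$$t_{k+1+j}=\max\Big\{\frac t{j+1},\ \frac{78}{\tau^2L(2^jW/4)}\Big\}\quad(j\ge0).$$
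These steps are nonincreasing, tend to zero, have infinite sum, and satisfy (3.5). Apply Lemma 3.4 and put $\lambda_n=t_n/\mu$. □

If $L(2r)\le\Delta L(r)$ for all $r$, then (1.4) gives $\Lambda_b(2R)\le\Delta^2\Lambda_b(R)$. So for doubling profiles, the bounds (3.3) and (3.6) differ by at most a factor depending only on $\Delta$.

For $\eta=1$ and $L(r)=4+r^p$, both have order $b^{-2p/(p+1)}$ if $p\le1$, and order $b^{-p}$ if $p\ge1$. In the latter case the correct order is $1/\widehat L$, and the square in Theorem 3.1 disappears.

## 4. Polynomial Growth and Power Steps

In Theorem 3.5 the sequence $\{\lambda_n\}$ is part of the example. We now fix it in advance. Throughout this section,
$$\eta=1,\qquad L(r)=4+r^p,\qquad\lambda_n=(n+2)^{-a},\qquad p>0,\quad0<a\le1.\tag{4.1}$$

Let $\mu^*(b)$ be the infimum of the $\mu>0$ for which (1.2) fails to converge strongly to $x^*$ for some $H$, some $T$, some admissible $\{\alpha_n\}$, and some $(F,x_0)\in\mathcal F(1,L,b)$. Define $\mu_I^*(b)$ in the same way, with $H=\mathbb R^3$ and $T=I$. Clearly $\mu^*(b)\le\mu_I^*(b)$. The symbols $\lesssim$ and $\asymp$ refer to large $b$, with constants independent of $b$, $\mu$ and $n$.

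**Theorem 4.1.** *Assume (4.1), and put*
$$\beta=\frac p{p+1},\qquad\gamma=\max\{\beta,\ (1-a)p,\ 2(1-a)\beta\}.$$
*Then, as $b\to\infty$,*
$$\mu^*(b)\asymp b^{-\gamma},\qquad\mu_I^*(b)=b^{-\gamma+o(1)}.$$
*If $p\ge1$ or $a\ge1/2$, then also $\mu_I^*(b)\asymp b^{-\gamma}$.*

The exponent has three regimes, which meet at $(p,a)=(1,1/2)$:
$$\gamma=\begin{cases}\beta,&a\ge\max\{1/2,\beta\},\\(1-a)p,&p\ge1,\ a\le\beta,\\2(1-a)\beta,&p\le1,\ a\le1/2.\end{cases}$$

*Proof.* We prove convergence first and then give three examples.

(1) *Convergence for $\mu\le cb^{-\gamma}$.* Let $b\ge1$. For $r\le b^{1/(p+1)}$ we have $L(r)^2\le25b^{2\beta}$. For larger $r$ we have $L(r)b/r\le5br^{p-1}$, and this is at most $5b^{2\beta}$ if $p\le1$. Hence, for every $p$,
$$t_n\sigma_n\Lambda_b(2b\sigma_n)\lesssim b^{2\beta}t_n\sigma_n+b^pt_n\sigma_n^p.\tag{4.2}$$

For fixed $\theta>0$, with the convention $1/0=\infty$,
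$$t_n\sigma_n^\theta\lesssim\mu^{\min\{1+\theta,\,1/(1-a)\}}.\tag{4.3}$$
If $a=1$, this follows from $\sigma_n\le\mu\log(n+2)$. If $a<1$, put $\theta'=\min\{\theta,a/(1-a)\}$. Since $\sigma_n\le1$ and $\sigma_n\le\mu(n+2)^{1-a}/(1-a)$, we have $\sigma_n^\theta\le\sigma_n^{\theta'}\lesssim\mu^{\theta'}(n+2)^a$, which gives (4.3).

Apply (4.3) with $\theta=1$ and $\theta=p$. If $\mu\le cb^{-\gamma}$ with $c\le1$, the right side of (4.2) is $\lesssim c$. For small $c$, Theorem 3.3 gives convergence.

(2) *$\mu_I^*(b)\lesssim b^{-\beta}$.* This is the familiar overshoot example; compare [9]. On $\mathbb R$ take $x_0=0$ and
$$Fx=x+\frac{|x|^px}{p+1}-b.$$
Extend $F$ to $\mathbb R^3$ by the identity in the other coordinates. Suppose that
$$|x_n|\ge t_0b,\qquad t_n|x_n|^p\ge(p+1)(2+2^{1/p}).\tag{4.4}$$
Then
$$|x_{n+1}|\ge\Big(\frac{t_n|x_n|^p}{p+1}-2\Big)|x_n|\ge2^{1/p}|x_n|.$$
Since $t_{n+1}\ge t_n/2$, condition (4.4) persists. We have $x_1=t_0b$ and $t_1x_1^p\ge\mu^{p+1}b^p/(3\cdot2^p)$. So (4.4) holds at $n=1$ once $\mu b^\beta$ exceeds a constant.

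This settles $a=1$. In the remaining steps let $a<1$. We will choose an integer $m$ that tends to infinity with $b$, and take
$$\mu=\frac{(m+2)^a}m\asymp m^{-(1-a)},\quad\text{so that}\quad t_m=\frac1m.\tag{4.5}$$
Note that $t_{2n}\ge t_n/2$ for all $n$.

(3) *For each fixed $\nu\in[0,1/2)$,*
$$\mu_I^*(b)\lesssim b^{-(1-a)p/(1-\nu+\nu p)}.\tag{4.6}$$
Let $m$ be the largest integer with $4Mm^{1-\nu+\nu p}\le(c_0b)^p$. We apply Lemma 3.4 with $\tau=m^{-\nu}$, $k=2m$ and $Q=2^{1/p}$.

For large $b$, condition (3.4) holds, $t_0\le1/2$, and $1\le\sum_{n<m}t_n\le2/(1-a)$. Thus $\Pi_m\ge e^{-4/(1-a)}$. Since $q^m\ge\exp(m^{1-2\nu}/13)$, the number $W$ grows faster than any power of $m$, and $W\ge2\varepsilon$. Finally, $t_k\ge t_m/2$ and $t_{k+1+j}\ge2^{-j-2}/m$, so
$$\tau^2t_{k+1+j}L(Q^jW/4)\ge\tfrac14m^{-1-2\nu}(W/4)^p\quad(j\ge0).$$
Hence (3.5) holds for large $b$, and (4.6) follows from (4.5).

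Taking $\nu=0$ gives the exponent $(1-a)p$. As $\nu\uparrow1/2$, the exponent tends to $2(1-a)\beta$. Together with steps (1) and (2), this proves both assertions on $\mu_I^*$.

(4) *$\mu^*(b)\lesssim b^{-2(1-a)\beta}$.* To reach this endpoint we use infinitely many planes, each of which drives the next. Put $B=2^{1/(2\beta)}$, choose $d\ge1$ with $2^{d/2}-1\ge4dB$, and let $A=16+12d$. For $j\ge0$ define
$$m_j=2^jm,\qquad K_j=\sqrt{A/t_{m_j}},\qquad r_j=(MK_j)^{1/p},\qquad b_j=B^jb.$$
We have $K_0r_0=M^{1/p}(Am)^{1/(2\beta)}$. Let $m$ be the largest integer with $56K_0r_0\le b$, so that $m\asymp b^{2\beta}$. Since $K_{j+1}\le\sqrt2K_j$,
$$14K_jr_j\le b_j/4\quad(j\ge0).\tag{4.7}$$

Let $H$ be the space of square-summable complex sequences $z=(z_j)_{j\ge0}$, regarded as a real Hilbert space. With $\Phi$ from Lemma 2.6, and with the convention $z_{-1}=b$, put
$$(Fz)_j=2z_j-z_{j-1}+K_jr_j\Phi(z_j/r_j).$$
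The affine part is $1$-strongly monotone and $3$-Lipschitzian. The $j$th nonlinear term is monotone. On $S(0,r)$ it vanishes unless $r_j<r$, and then its Lipschitz constant is at most $MK_j<r^p$. These terms act on separate coordinates, and $r_j\to\infty$. Hence $(F,0)\in\mathcal F(1,L,b)$.

The map $Uz=(|z_j|)_{j\ge0}$ is nonexpansive. For any $\kappa\in[0,1)$, take $T=(U-\kappa I)/(1-\kappa)$, $\alpha_n\equiv\kappa$ and $x_0=0$. Write $u_{j,n}=|(x_n)_j|$ and $u_{-1,n}=b$. By Lemma 2.6(b) and (4.7),
$$(x_{n+1})_j=wu_{j,n}+t_n(u_{j-1,n}+e),\qquad w=1-2t_n-it_nK_j,\quad|e|\le b_j/4.$$

Let $m_j\le n\le4m_j$. Then $t_n\le1/m$ and $At_n/4\le(t_nK_j)^2\le A/m$. So for large $b$, uniformly in $j$ and $n$, we have $dt_n\le1$, $|w|\le2$ and $\operatorname{Re}w\ge|w|/2$. Also
$$|w|^2\ge1-4t_n+At_n/4=1+3dt_n,$$
which gives $|w|\ge1+dt_n$. Taking the component of $(x_{n+1})_j$ in the direction of $w$, we obtain
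$$u_{j,n+1}\ge(1+dt_n)u_{j,n}+t_n\Big(\frac{u_{j-1,n}}2-\frac{b_j}4\Big).\tag{4.8}$$

We prove by induction on $j$ that
$$u_{j-1,n}\ge b_j\quad\text{for }m_j\le n\le2m_j.\tag{4.9}$$
This is true for $j=0$. If it holds for $j$, then on that interval (4.8) gives
$$u_{j,n+1}+\frac{b_j}{4d}\ge(1+dt_n)\Big(u_{j,n}+\frac{b_j}{4d}\Big).$$
Now $1+dt_n\ge2^{dt_n}$, and $\sum_{m_j\le n<2m_j}t_n\ge m_jt_{m_j}/2\ge1/2$. Therefore
$$u_{j,2m_j}\ge(2^{d/2}-1)\frac{b_j}{4d}\ge b_{j+1}.$$
For $2m_j\le n<4m_j$, inequality (4.8) gives $u_{j,n+1}\ge u_{j,n}+t_n(du_{j,n}-b_j/4)$. So $u_{j,n}$ stays at least $b_{j+1}$ up to $n=4m_j$. This is (4.9) for $j+1$.

By (4.9), $\|x_n\|\to\infty$, while $\mu\asymp b^{-2(1-a)\beta}$ by (4.5). Steps (2), (3) with $\nu=0$, and (4) give $\mu^*(b)\lesssim b^{-\gamma}$. Step (1) gives the reverse inequality. □

## 5. The Parallel and Cyclic Algorithms

Let $T_l:H\to H$ be a $\kappa_l$-strict pseudo-contraction for $l=1,\dots,N$, and let $x_0\in C=\bigcap_l\mathrm{Fix}(T_l)$.

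The parallel algorithm of [3] is (1.2) with $T=\sum_l\gamma_lT_l$, where the weights $\gamma_l$ are positive and sum to one. By [12], this $T$ is a strict pseudo-contraction with constant $\max_l\kappa_l$, and $\mathrm{Fix}(T)=C$. So the convergence results above apply. The examples also carry over, by taking all $T_l$ equal. This proves the following.

**Theorem 5.1.** *Theorems 3.2, 3.3, 3.5 and 4.1 hold for the parallel algorithm, for every $N$ and every choice of weights. In the examples, all $\kappa_l$ are equal.*

The cyclic algorithm of [3] uses constants $\kappa_l<\alpha_l<1$ and reads
$$x_{n+1}=(I-\mu\lambda_nF)V_nx_n,\qquad V_n=\alpha_lI+(1-\alpha_l)T_l,\quad l\equiv n+1\pmod N.\tag{5.1}$$
Here admissibility means (1.3) together with $\sum|\lambda_{n+N}-\lambda_n|<\infty$ or $\lambda_n/\lambda_{n+N}\to1$.

**Theorem 5.2.** *Fix $N$ and constants $\kappa_l<\alpha_l<1$.*

(i) *Theorems 3.2(i), 3.3 and 3.5 hold for (5.1).*

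(ii) *For every $\mu>\mu_\rho$ there is a divergent planar instance of (5.1), with admissible $\{\lambda_n\}$ and with $F$ as in Theorem 3.2.*

(iii) *Under (4.1), the critical parameter of (5.1), defined like $\mu^*(b)$, is $b^{-\gamma+o(1)}$. It has exact order $b^{-\gamma}$ if $p\ge1$ or $a\ge1/2$.*

*Proof.* The boundedness arguments in Theorems 3.2(i) and 3.3 use only that $T_{\alpha_n}$ is nonexpansive and fixes $x_0$. The same is true of $V_n$.

Bounded iterates converge by the argument of [3]. As in Lemma 2.4, for large $n$,
$$\|x_{n+N+1}-x_{n+1}\|\le(1-\eta t_{n+N}/2)\|x_{n+N}-x_n\|+O(|t_{n+N}-t_n|),$$
so $x_{n+N}-x_n\to0$. Since $x_{n+1}-V_nx_n\to0$, we get $x_n-V_{n+N-1}\cdots V_nx_n\to0$. These compositions are nonexpansive, depend only on $n$ modulo $N$, and have fixed point set $C$ by [3, Lemma 2.9]. By Lemma 2.2, every weak subsequential limit of $\{x_n\}$ lies in $C$. Then (2.1) and Lemma 2.1 give $x_n\to x^*$.

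Every example with $T=I$ is an example for (5.1) with all $T_l=I$. This completes (i). Assertion (iii) follows from (i) and steps (1)–(3) of the proof of Theorem 4.1.

For (ii), let $T_l$ be the rotation through $\psi/((1-\alpha_l)k)$ in the proof of Theorem 3.2(ii). Each $V_n$ is then multiplication by $1+i\psi/k+O(k^{-2})$. So the product of any $k$ consecutive factors tends to $e^{i\psi}$, and the rest of that proof applies with $y_n=V_nx_n$. □

When $p<1$ and $a<1/2$, we have determined only the exponent for the cyclic algorithm and for $T=I$. We do not know whether the factor $b^{o(1)}$ can be removed in these cases.
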